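\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lp}{\preccurlyeq}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The sharp threshold and an optimal sampling density for compressed sensing of Haar wavelet coefficients from Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

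\begin{document}
\maketitle

\begin{abstract}
Adcock, Hansen and Roman gave a sufficient condition for $\ell^1$ minimization to recover Haar wavelet coefficients that are sparse in levels from multilevel Fourier samples. We find the exact threshold for this problem when the supports and phases are random and the fine scales are polynomially sparse. To each sparsity profile and each regular sampling density we attach a number $\Gamma$, the value of a deterministic convex program. Recovery succeeds with probability tending to one if $\Gamma\le1-\epsilon$, and fails with probability tending to one if $\Gamma\ge1+\epsilon$. As a consequence, the least number of samples with which a regular density recovers $k_l$ coefficients at each scale $l$ is $(1+o(1))\sum_l k_l\log(2^l/k_l)$, and an explicit density attains it. This is the number that would be needed if each scale could be isolated and measured with its own Gaussian matrix.
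\end{abstract}

\section{Introduction}

Suppose that a signal $x\in\bbC^n$ has $k_l$ nonzero wavelet coefficients at scale $l$. Which of its Fourier coefficients should be measured, and how many are needed? The theory of multilevel sampling \cite{AHPR,AHRquest} was developed to answer this question. For the Haar basis, Adcock, Hansen and Roman \cite{AHRnote} proved that $\ell^1$ minimization succeeds, with probability at least $1-\epsilon\sum_lk_l$, if the $j$th dyadic frequency band contains
\begin{equation}\label{old}
m_j\gtrsim\Big(k_j+\sum_{l\ne j}2^{-|j-l|/2}k_l\Big)\log(\epsilon^{-1})\log n
\end{equation}
random samples. The sum over $l\neq j$ accounts for interference between scales. The factor $2^{-|j-l|/2}$ was later replaced by $2^{-|j-l|}$, by Li and Adcock \cite{LA} for the restricted isometry property in levels and by Adcock, Boyer and Brugiapaglia \cite{ABB} for signals with random signs. Sampling densities have been designed by optimizing conditions of this kind \cite{ABB,ABK,KW}. Closest to our setting is the work of Ruetz \cite{Ruetz}, who treats random supports and signs, adapts the density to the distribution of the support, and obtains recovery of $k$ coefficients from roughly $k\log^3n$ samples.

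All of these are sufficient conditions. They cannot show that one density needs fewer samples than another, or that Fourier sampling needs fewer than Gaussian sampling. For that one needs the threshold itself. It is known for Gaussian matrices \cite{ALMT,DT}, and recently for uniform Fourier sampling of vectors that are sparse in the standard basis, in the proportional regime \cite{Proj}. We know of no such result for a coherent multiscale pair like Fourier and Haar.

In this paper we determine the threshold in the setting of \cite{AHRnote}, for typical signals that are sparse in levels. We then minimize it over the sampling density. The outcome is that interference between scales, when the density is well chosen, costs nothing at leading order, even with the unweighted decoder of \cite{AHRnote}.

\section{Preliminaries}

Let $n=2^r$ and $L=\log n$. Logarithms are natural. Write $F$ for the unitary matrix
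\[
(Fx)(\omega)=\frac1{\sqrt n}\sum_{t=0}^{n-1}x(t)\E^{2\pi\I\omega t/n},\qquad -n/2<\omega\le n/2 .
\]
The Haar basis consists of the constant vector $\psi=n^{-1/2}$ and the vectors $\phi_{l,p}$, where $0\le l<r$ and $0\le p<2^l$. The vector $\phi_{l,p}$ equals $2^{(l-r)/2}$ on the first half of $[p2^{r-l},(p+1)2^{r-l})$, equals $-2^{(l-r)/2}$ on the second half, and vanishes elsewhere. Let $\Phi$ be the matrix with these columns. We split its column indices into levels: $B_0$ indexes $\psi$ and $\phi_{0,0}$, and for $l\ge1$ the set $B_l$ indexes the $\phi_{l,p}$. The restriction of a vector $z$ to $B_l$ is denoted by $z^{(l)}$. The frequency bands are
\[
W_0=\{0,1\},\qquad W_j=\{-2^j+1,\ldots,-2^{j-1}\}\cup\{2^{j-1}+1,\ldots,2^j\},\quad 1\le j<r,
\]
and we put $N_j=|W_j|=|B_j|$. Finally, let
\[
U=F\Phi,\qquad h_l(\omega)=\max_{a\in B_l}|U_{\omega a}|^2 .
\]
For $l\ge1$ we have $|U_{\omega a}|^2=h_l(\omega)$ for every $a\in B_l$.

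We consider sequences of problems with $n\to\infty$. Two constants $\gamma\in(0,1/4]$ and $A\ge1$ are fixed throughout. The first may be arbitrarily small and the second arbitrarily large.

\paragraph{Signals.} Let $0\le k_l\le N_l$ and $k=\sum_lk_l$. The support $S$ contains each $i\in B_l$ independently with probability $\rho_i=k_l/N_l$. The sign vector $s$ vanishes off $S$, and its entries on $S$ are independent and uniform on the unit circle. The coefficients $c=\Phi^*x$ have signs $s$ and arbitrary magnitudes. We assume asymptotic sparsity in the form
\begin{equation}\label{sparse}
k_l\le A\max\{n^{\gamma/2},2^{(1-\gamma)l}\},\qquad l=0,\ldots,r-1 .
\end{equation}
This allows the coarsest scales to be full.

\paragraph{Sampling.} The set $\Omega$ contains each frequency $\omega$ with probability $q_\omega$, independently of the other frequencies and of $s$. Put
\[
m_j=\sum_{\omega\in W_j}q_\omega,\qquad m=\sum_jm_j,\qquad L_j=\log(N_j/m_j).
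\]
An index $j$ is \emph{coarse} if $2^j\le n^\gamma$. We call the density $q$ \emph{regular} if the following hold.
\begin{itemize}
\item[(a)] We have $q_\omega\le Aq_{\omega'}$ whenever $\omega$ and $\omega'$ lie in the same band.
\item[(b)] Coarse bands are fully sampled, and $m_j\ge n^\gamma/A$ for all other bands.
\item[(c)] We have $A^{-1}2^{-(1/2-\gamma)(l-j)}\le m_l/m_j\le A2^{l-j}$ whenever $j\le l$.
\end{itemize}
For example, (a) and (c) hold for the power laws $q_\omega=\min\{1,(\omega_0/|\omega|)^\beta\}$ with $0\le\beta\le3/2-\gamma$.

We also consider the \emph{fixed-size model}. In it, $\Omega\cap W_j$ is a uniformly random set of size $m_j$, as in \cite{AHRnote}, and $S\cap B_l$ is a uniformly random set of size $k_l$. All these sets are independent, and we put $q_\omega=m_j/N_j$ on $W_j$.

\begin{remark}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $a\lp b$ if $a\le CL^Cb$. The symbol $\delta_n$ stands for a quantity $Cn^{-1/C}$ and may change from one occurrence to the next. In each case $C$ depends only on fixed parameters such as $\gamma$, $A$ and $\epsilon$. All estimates, including $o(1)$ terms, are uniform over levels and indices. An event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-10})$.
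\end{remark}

\section{Main theorem}

Given $y=P_\Omega Fx+e$ with $\|e\|_2\le\eta$, where $P_\Omega$ is restriction to $\Omega$, we solve
\begin{equation}\label{BP}
\min_{z\in\bbC^n}\|\Phi^*z\|_1\quad\text{s.t.}\quad\|P_\Omega Fz-y\|_2\le\eta .
\end{equation}
Call a matrix $V\in\bbC^{n\times n}$ \emph{admissible} if $V_{ii}=1$ and $|V_{ai}|\le1$ for all $a,i$. For a matrix $Y=(Y_{\omega i})$, define
\[
\cE_Y(\omega)=\sum_i\rho_i|Y_{\omega i}|^2,\qquad
\sigma_l^2(Y)=\sum_\omega\frac{h_l(\omega)\cE_Y(\omega)}{q_\omega}.
\]
The quantity that governs recovery is
\begin{equation}\label{Gamma}
\Gamma=\min_{V\ \mathrm{admissible}}\ \max_{0\le l<r}\ L_l\,\sigma_l^2(UV).
\end{equation}
This is a convex program whose only data are $(k_l)$ and $(q_\omega)$.

\begin{theorem}\label{main}
Fix $\epsilon\in(0,1)$. Suppose that \eqref{sparse} holds and that $q$ is regular.
\begin{itemize}
\item[(i)] If $\Gamma\le1-\epsilon$, then the following holds with probability $1-o(1)$. For every $x$ whose coefficients $c=\Phi^*x$ have signs $s$ on $S$, every minimizer $\hat x$ of \eqref{BP} satisfies
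\[
\|x-\hat x\|_2\lesssim\|c_{S^c}\|_1+\sqrt n\,\eta .
\]
In particular, recovery is exact if $c$ is supported on $S$ and $\eta=0$.
\item[(ii)] If $\Gamma\ge1+\epsilon$, then with probability $1-o(1)$ no $x$ with sign vector $s$ is a minimizer of \eqref{BP} for its own data $y=P_\Omega Fx$, $\eta=0$.
\end{itemize}
Both statements also hold in the fixed-size model.
\end{theorem}

Formula \eqref{Gamma} has a simple interpretation. The $i$th column of $V$ is a subgradient of the $\ell^1$ norm at the $i$th coordinate vector, so $Vs$ is a natural candidate for a dual certificate. Subsampling its Fourier transform adds aliasing noise of variance about $\sigma_l^2$ at scale $l$. (A Gaussian model for such noise is used empirically in \cite{Millard}.) About $N_l\exp(-1/\sigma_l^2)$ entries then leave the unit disc. They can be repaired if there are fewer than $m_l$ of them, that is, if $L_l\sigma_l^2<1$.

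Because the theorem is sharp in both directions, it can be used to optimize the sampling. Put
\[
d_l=k_l\log(N_l/k_l),\qquad m_*=\sum_{l=0}^{r-1}d_l,
\]
with $d_l=0$ when $k_l=0$.

\begin{corollary}\label{optimal}
Fix $\epsilon\in(0,1)$. Suppose that \eqref{sparse} holds and that $k\ge n^{2\gamma}$.
\begin{itemize}
\item[(i)] For every regular density with $m\le(1-\epsilon)m_*$, recovery fails as in Theorem \ref{main}(ii).
\item[(ii)] The density
\begin{equation}\label{qstar}
q_\omega=\min\Big\{1,\ (1+\epsilon)\sum_ld_lh_l(\omega)+\frac1{N_j}\Big(\epsilon\sum_l2^{-|j-l|/4}d_l+2n^\gamma\Big)\Big\},\quad\omega\in W_j,
\end{equation}
is regular, with $A$ depending on $\epsilon$. It has $m\le(1+13\epsilon)m_*$ for large $n$, and recovery succeeds as in Theorem \ref{main}(i).
\end{itemize}
\end{corollary}

The main term of \eqref{qstar} is $\sum_ld_lh_l$, and the other terms only enforce regularity. It differs from the main term $\sum_lk_lh_l$ of the density in \cite{Ruetz} by a logarithmic weight that depends on the scale.

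The number $m_*$ compares with Gaussian sampling as follows. A vector in $\bbC^N$ with $k=o(N)$ nonzero entries requires $(2+o(1))k\log(N/k)$ real Gaussian measurements for $\ell^1$ recovery \cite{ALMT}, or $k\log(N/k)$ complex numbers to leading order. Thus $m_*$ is the cost of measuring each scale separately with a Gaussian matrix. Separate access to the scales, as assumed in \cite{CR}, is not available in practice, and Corollary \ref{optimal} shows that it is not needed. By the log-sum inequality, $m_*$ is at most $k\log(n/k)$, the cost of \eqref{BP} with one Gaussian matrix for the whole signal. The gain can be strict. For $k_l=\min\{2^{(1-\gamma)l},\sqrt n\}$, the ratio of the two costs tends to $1/(2-2\gamma)$.

For the bandwise uniform sampling of \cite{AHRnote}, we can evaluate $\Gamma$ when the parameters vary slowly.

\begin{corollary}\label{dyadic}
Suppose that \eqref{sparse} holds and that $q$ is regular and constant on each band. Put $t_l=k_lL_l/m_l$ for $l<r$, and $t_r=0$. Assume that the $t_l$ are bounded, that $\max_l|t_{l+1}-t_l|\to0$, and that $m_{j+1}/m_j\to1$ uniformly over those $j\le r-2$ with $m_j\le N_j/2$. Then $\Gamma=\max_lt_l+o(1)$.
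\end{corollary}

In this case the sharp form of \eqref{old} is $m_j>k_j\log(2^j/m_j)$ for all $j$. The constant is one, and there is no interference term.

We stress the scope of these results. Unlike \eqref{old}, they concern random rather than arbitrary signals, and optimality is asserted only for \eqref{BP} and among regular densities.

\section{Proof of Theorem \ref{main}}

\subsection{Setup}

A \emph{certificate} is a vector $w$ supported on $\Omega$ such that $v=U^*w$ satisfies $v_S=s_S$ and $\|v\|_\infty\le1$. By convex duality, a signal with sign vector $s$ minimizes the noiseless problem if and only if a certificate exists. Let $\cA$ be this event. It is preserved when $\Omega$ is enlarged or when elements are removed from $S$.

Put $\mu_j=\max\{m_j,n^\gamma\}$ and $p_j=\mu_j/N_j$. The numbers $\mu_j$ also satisfy (c). If $j$ is not coarse, then $\mu_j\asymp m_j$ and $q_\omega\asymp p_j$ on $W_j$. Let $R=\lceil3\log_2L\rceil$.

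Call a level $l$ \emph{active} if $k_l\ge\mu_l/L^2$. In that case $2^l\ge k_l\ge n^\gamma/L^2$, and \eqref{sparse} gives $k_l/N_l\lp n^{-\gamma^2}$. Hence, if $l$ is active and $|j-l|\lesssim R$, then $j$ is not coarse and
\begin{equation}\label{near}
p_j\le\delta_n,\qquad L_j\asymp L,\qquad N_j\lp N_l\lp N_j,\qquad\mu_j\lp\mu_l\lp\mu_j .
\end{equation}

We use three standard inequalities for sums of independent terms $X_i$ of norm at most $b$.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite[Chap.~7]{FR}. For centred real terms of total variance $\nu$,
\[
\bbP\Big(\sum X_i>t\Big)\le\exp\big(-t^2/(2\nu+2bt/3)\big).
\]
So for centred complex terms, $|\sum X_i|\lesssim\sqrt{\nu L}+bL$ with overwhelming probability.
\item \emph{Talagrand's inequality} \cite{KR}. For centred vectors, with overwhelming probability,
\[
\Big\|\sum X_i\Big\|_2\lesssim\Big(\sum\bbE\|X_i\|_2^2\Big)^{1/2}+\sqrt{\nu L}+bL,\qquad
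\nu=\sup_{\|z\|_2\le1}\sum\bbE|\ip{X_i}{z}|^2 .
\]
\item \emph{The matrix Chernoff inequality} \cite{Tropp12}. For positive semidefinite matrices of size at most $n$ with $\|\sum\bbE X_i\|\le\nu$,
\[
\bbP\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le n(\E\nu/t)^{t/b},\qquad t\ge\E\nu .
\]
So $\|\sum X_i\|\lesssim\nu+bL$ with overwhelming probability.
\end{itemize}
After enlarging the constants, the bounds that hold with overwhelming probability do so simultaneously for polynomially many sums. We identify a function of $\omega$ or of $i$, such as $\rho$, with the corresponding diagonal matrix. The symbol $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_F$ the Frobenius norm.

The next three subsections contain the estimates common to both halves of the theorem. Necessity and sufficiency are then proved in turn.

\subsection{The blocks $U_{jl}$}

Let $U_{jl}$ be the restriction of $U$ to $W_j\times B_l$. Summing a geometric series, as in \cite{AHRnote}, gives
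\begin{equation}\label{Haar}
|F\phi_{l,p}(\omega)|^2=2^{l-2r+2}\,\frac{\sin^4(\pi\omega/2^{l+1})}{\sin^2(\pi\omega/2^r)},\qquad\omega\ne0 .
\end{equation}
It follows that, for $\omega\in W_j$,
\begin{equation}\label{blocks}
h_l(\omega)\lesssim2^{-l}4^{-|j-l|},\qquad h_j(\omega)\gtrsim2^{-j},\qquad
\|U_{jl}\|^2\lesssim\begin{cases}2^{-(j-l)}&l\le j,\\4^{-(l-j)}&l>j.\end{cases}
\end{equation}
The upper bounds are obtained in the proofs of \cite{AHRnote}. The last one follows from the first by Parseval's identity modulo $2^l$, since $W_j$ meets each residue class in $O(1+2^{j-l})$ points.

Combining \eqref{blocks} with (c) gives, for $\omega\in W_j$,
\begin{gather}
N_jh_l(\omega)\lesssim2^{-|j-l|},\qquad\mu_lh_l(\omega)\lesssim2^{-|j-l|/2}p_j,\label{decay}\\
\sum_l\mu_l\sqrt{h_l(\omega)}\lesssim\frac{\mu_j}{\sqrt{N_j}},\qquad
\sum_l\|U_{jl}\|\sqrt{\mu_l}\lesssim\sqrt{\mu_j},\qquad
\sum_l\|U_{jl}\|\sqrt{N_l}\lesssim\sqrt{N_j}.\label{sums}
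\end{gather}
Moreover, unless $j$ and $l$ are both coarse,
\begin{equation}\label{hq}
h_l(\omega)/q_\omega\lesssim2^{-|j-l|}/\mu_j .
\end{equation}
In particular, suppose that $|Y_{\omega i}|\lesssim|U_{\omega i}|$ and that $l$ is not coarse. Then the entries of $Y$ in $W_j\times B_{l'}$ contribute
\begin{equation}\label{contrib}
O\big(2^{-|j-l|-|j-l'|/2}\,k_{l'}/\mu_{l'}\big)
\end{equation}
to $\sigma_l^2(Y)$. Coarse levels play no role in the maximum in \eqref{Gamma}, because they have $L_l=0$.

We also need to know that filtering in frequency nearly preserves $\ell^\infty$ bounds on Haar coefficients. For $j\ge0$ let $T_j(\omega)=\min\{1,(2-|\omega|/2^j)_+\}$ be the de la Vall\'ee Poussin multiplier.

\begin{lemma}\label{filter}
Let $f$ be any cyclic translate of a basis vector of level $l$. Then
\[
\|U^*(1-T_j)Ff\|_1\lesssim2^{-(j-l)/4}\quad(j\ge l),\qquad
\|U^*T_jFf\|_1\lesssim2^{-(l-j)/4}\quad(j<l).
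\]
\end{lemma}

\begin{proof}
We may assume that $f\ne\psi$ and $j\le r-2$, since the other cases are trivial. Let $\nabla$ be the cyclic difference operator. If $g$ has mean zero, then its coefficients at level $l'$ have $\ell^1$ norm at most
\[
\min\{2^{(l'-r)/2}\|g\|_1,\ 2^{(r-l')/2}\|\nabla g\|_1\}.
\]
Summing over $l'$ gives $\|\Phi^*g\|_1^2\lesssim\|g\|_1\|\nabla g\|_1$.

The operator $F^*T_jF$ is convolution with a kernel $K$ that is a fixed linear combination of the Fej\'er kernels of orders $2^j$ and $2^{j+1}$. Hence
\[
\|K\|_1\le3,\qquad\|\nabla K\|_1\lesssim2^{j-r},\qquad\sum_{|t|\le n/2}|K(t)||t|^{1/2}\lesssim2^{(r-j)/2}.
\]
Also $\|f\|_1=2^{(r-l)/2}$ and $\|\nabla f\|_1\le4\cdot2^{(l-r)/2}$, so that $\|f-f(\cdot-t)\|_1\lesssim|t|^{1/2}$.

For $g=f-K*f$ we obtain $\|g\|_1\lesssim2^{(r-j)/2}$ and $\|\nabla g\|_1\lesssim2^{(l-r)/2}$. For $g=K*f$ we obtain $\|g\|_1\lesssim2^{(r-l)/2}$ and $\|\nabla g\|_1\lesssim2^{j-r}2^{(r-l)/2}$. Both claims follow.
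\end{proof}

\subsection{The quantity $\Gamma$}

The first lemma says that the levels must share the available samples.

\begin{lemma}\label{share}
There are functions $\vartheta_l(\omega)\ge0$ with $\sum_l\vartheta_l\le1$ such that, for every active $l$ and every integer $1\le u\le R$,
\[
(1-C2^{-u/4})\,k_lL_l\le\Gamma\sum_{|j-l|\le u+1}\ \sum_{\omega\in W_j}q_\omega\vartheta_l(\omega).
\]
\end{lemma}

\begin{proof}
Let $V$ attain \eqref{Gamma} and put $Y=UV$. Let $\vartheta_l(\omega)$ be the fraction of $\cE_Y(\omega)$ that comes from the columns in $B_l$, taken to be zero if $\cE_Y(\omega)=0$. Put $T=T_{l+u}-T_{l-u}$. Since $V$ is admissible, Lemma \ref{filter} gives
\[
\sum_\omega T(\omega)Y_{\omega i}\overline{U_{\omega i}}=1+O(2^{-u/4}),\qquad i\in B_l .
\]
Multiply by $\rho_i$, sum over $B_l$, and apply the Cauchy--Schwarz inequality twice:
\[
(1-C2^{-u/4})k_l\le\sum_\omega T\sqrt{k_lh_l\vartheta_l\cE_Y}
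\le\sqrt{k_l}\,\sigma_l(Y)\Big(\sum_\omega T^2q\,\vartheta_l\Big)^{1/2}.
\]
The result follows on squaring.
\end{proof}

Taking $u$ to be a large constant, we see that $\Gamma\lesssim1$ implies
\begin{equation}\label{load}
k_l\lesssim\mu_l/L,\qquad l=0,\ldots,r-1 .
\end{equation}
Conversely, \eqref{load} and \eqref{contrib} give $\max_lL_l\sigma_l^2(U)\lesssim1$, and so $\Gamma\lesssim1$. \emph{We assume \eqref{load} until the end of Section \ref{s:suff}.}

\begin{lemma}\label{approx}
Suppose that $|V_{ai}|\le1+o(1)$ for all $a,i$, and that $V_{ii}=1+o(1)$ except on levels with $k_l=o(\mu_l/L)$. Then $\sqrt\Gamma\le\max_l\sqrt{L_l}\,\sigma_l(UV)+o(1)$.
\end{lemma}

\begin{proof}
Divide $V$ by a factor $1+o(1)$ and add a diagonal matrix $D$, so as to obtain an admissible matrix. The entries of $D$ are bounded, and they are $o(1)$ outside the exceptional levels. By \eqref{contrib}, $\max_lL_l\sigma_l^2(UD)=o(1)$. Since each $\sigma_l$ is a seminorm, the result follows.
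\end{proof}

Next we show that only well-behaved matrices matter in \eqref{Gamma}. Call $Y$ \emph{localized} if:
\begin{itemize}
\item its block $W_j\times B_l$ vanishes unless $l$ is active and $|j-l|\le2R+1$;
\item $|Y_{\omega i}|^2\lp1/N_l$ for $i\in B_l$;
\item each row of $K=Y\rho Y^*$ has $\lp1$ nonzero entries.
\end{itemize}
For such a matrix, \eqref{near} and \eqref{load} give
\begin{equation}\label{K}
\sum_{\omega'}|K_{\omega\omega'}|\lp\min\{p_j,\delta_n\},\qquad\omega\in W_j .
\end{equation}

\begin{lemma}\label{localize}
Let $0<b\le1$. Suppose that $|V_{ii}|\le1$, that $|V_{ai}|\le b$ for $a\ne i$, and that $\sum_i\rho_i|V_{ii}-1|^2\lesssim1$. Suppose also that $Y=UV$ satisfies
\begin{equation}\label{energy}
\sum_{\omega\in W_j}\cE_Y(\omega)\lesssim\mu_j\quad\text{for every $j$ within $2R+1$ of an active level.}
\end{equation}
Then there is a localized matrix $Y'=UV'$ such that $V'_{ii}=1+o(1)$ on active levels, $|V'_{ai}|\le b+o(1)$ for $a\ne i$, and
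\begin{equation}\label{contract}
\cE_{Y'}(\omega)\le\sum_i\rho_iY'_{\omega i}\overline{Y_{\omega i}}\le\cE_Y(\omega)\quad\text{for all }\omega .
\end{equation}
\end{lemma}

\begin{proof}
Set the columns at inactive levels to zero, and fix an active level $l$. Let $G$ be the group of cyclic translations by multiples of $2^{r-l+2R}$. It has $2^{l-2R}$ elements. It permutes the basis vectors of each level $l'\ge l-2R$, and we write this action as $a\mapsto a+t$. For $i\in B_l$ define
\[
\widetilde Y_{\omega i}=\frac1{|G|}\sum_{t\in G}\E^{-2\pi\I\omega t/n}Y_{\omega,i+t},\qquad
\chi=\frac1R\sum_{u=R+1}^{2R}(T_{l+u}-T_{l-u}),
\]
and
\[
Y'_{\omega i}=\chi(\omega)\widetilde Y_{\omega i}\,\mathbf 1\{|\widetilde Y_{\omega i}|^2\le M/N_l\},
\]
where $M$ is a power of $L$ to be chosen.

For fixed $\omega$, the map $Y\mapsto\widetilde Y$ is the orthogonal projection onto the rows satisfying $Y_{\omega,i+t}=\E^{2\pi\I\omega t/n}Y_{\omega i}$. The remaining factors lie in $[0,1]$ and are constant on orbits, so the rows of $Y'$ lie in the same subspace. This proves \eqref{contract}. It also shows that level $l$ contributes to $(Y'\rho Y'^*)_{\omega\omega'}$ only if $\omega\equiv\omega'$ modulo $2^{l-2R}$. Since $\chi$ vanishes outside the bands $|j-l|\le2R+1$, the matrix $Y'$ is localized.

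It remains to estimate the entries of $V'$. Let $a\in B_{l'}$, and let $f_t$ be the $a$th basis vector translated by $t$. Then
\[
(U^*\chi\widetilde Y)_{ai}=\frac1{|G|}\sum_{t\in G}\ip{V_{\cdot,i+t}}{U^*\chi Ff_t}.
\]
By Lemma \ref{filter}, $\|U^*\chi Ff_t-\theta\Phi^*f_t\|_1\lesssim1/R$, where $\theta$ is the fraction of the integers $u\in(R,2R]$ for which $l-u<l'\le l+u$. If $\theta>0$, then $l'>l-2R$ and $f_t$ is the basis vector with index $a+t$. So the entry above is $O(1/R)$ plus $\theta$ times the average of $V_{a+t,i+t}$. For $a\ne i$ it is therefore at most $b+o(1)$ in modulus. For $a=i$ we have $\theta=1$, and the average differs from $1$ by $O((\rho_i|G|)^{-1/2})=o(1)$.

Finally, $\rho_i|G|\ge\mu_l/(4^RL^2)$ and $|\widetilde Y_{\omega i}|$ is constant on orbits. Thus \eqref{energy} gives $\sum_\omega|\chi(\omega)||\widetilde Y_{\omega i}|^2\lp1$. On the support of $\chi$ we have $|U_{\omega a}|^2\lp1/N_l$. The truncation therefore changes each entry of $U^*\chi\widetilde Y$ by an amount $\lp M^{-1/2}$. This is $o(1)$ if $M$ is a large enough power of $L$.
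\end{proof}

We record two facts about this lemma. First, \eqref{energy} holds whenever $\max_lL_l\sigma_l^2(Y)\lesssim1$, by \eqref{near} and the lower bound in \eqref{blocks}. Second, by \eqref{hq} and \eqref{energy},
\begin{equation}\label{far}
\sigma_l^2(Y')\lesssim1,\quad\text{and the bands with $|j-l|\ge R-1$ contribute $O(L^{-3})$ to it.}
\end{equation}
Call a level \emph{remote} if it is at distance more than $3R+1$ from every active level. For remote levels, \eqref{far} gives $\sigma_l^2(Y')\lesssim L^{-3}$.

\subsection{The aliasing term}

\begin{lemma}\label{cov}
Let $Y$ be localized and let $\theta\in[1/2,1]$. Let $\xi_\omega$ be independent variables such that $1+\xi_\omega$ equals $(\theta q_\omega)^{-1}$ with probability $\theta q_\omega$, and equals zero otherwise. Put $X=U^*\xi Y$ and $\Sigma=X\rho X^*$. Let $\mu_*$ be the least $\mu_j$, and $N_*$ the sum of the $N_j$, over the bands on which $Y$ does not vanish. Then $\Sigma=\Sigma'+\Sigma''$, where $\bbE\|\Sigma''\|_F^2\lp N_*$. Moreover, with probability $1-\delta_n$, for all $l$, all $a\in B_l$ and all $b,i$,
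\[
|X_{ai}|\lp\mu_*^{-1/2},\qquad|\Sigma'_{ab}|\lp\mu_*^{-1/2},\qquad
|\Sigma_{aa}-\theta^{-1}\sigma_l^2(Y)|\le\delta_n .
\]
\end{lemma}

\begin{proof}
We have $\Sigma=U^*\xi K\xi U$. Define
\[
\Sigma'=U^*\diag\big((\xi_\omega^2-\bbE\xi_\omega^2)K_{\omega\omega}\big)U .
\]
Each of $X_{ai}$ and $\Sigma'_{ab}$ is a sum over $\omega$ of independent centred terms. By \eqref{near}, \eqref{decay} and \eqref{K}, the terms and the total variance are $\lp1/\mu_*$. Bernstein's inequality gives the first two bounds.

The matrix $U\Sigma''U^*$ has diagonal entries $K_{\omega\omega}\bbE\xi_\omega^2$ and off-diagonal entries $\xi_\omega\xi_{\omega'}K_{\omega\omega'}$. Each has second moment $\lp1$, and there are $\lp N_*$ nonzero ones. This gives the Frobenius bound.

Since $\bbE\xi_\omega^2=(\theta q_\omega)^{-1}-1$, the diagonal entries contribute $\theta^{-1}\sigma_l^2(Y)+O(\delta_n)$ to $\Sigma''_{aa}$. (For $l=0$, both this contribution and $\sigma_0^2(Y)$ are $O(\delta_n)$.) The off-diagonal entries contribute at most
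\[
\sum_{\omega\ne\omega'}|\xi_\omega\xi_{\omega'}K_{\omega\omega'}|\sqrt{h_l(\omega)h_l(\omega')} .
\]
This depends on $a$ only through $l$. Its mean is at most $\delta_n$, by \eqref{K} and the bound $\bbE|\xi_\omega|\le2$. Markov's inequality and a union bound over the $r$ levels complete the proof.
\end{proof}

\subsection{Necessity}

We shall average the certificates to produce a matrix $V$, and then test them against a vector that lives on the large values of the aliasing term. The next lemma provides the test function.

\begin{lemma}\label{test}
Let $1\le t\le\sqrt L$. There are functions $f,g$ on $\bbC$ with $|g|\le f$ that have the following property. Let $Z=\sum_i\alpha_is_i$ and $Z'=\sum_i\alpha'_is_i$, where $\bbE|Z|^2=\bbE|Z'|^2=1$ and $|\alpha_i|,|\alpha'_i|\lp\mu^{-1/2}$ for some $\mu\ge n^\gamma$. Put $\varrho=\bbE Z\overline{Z'}$. Then each of the functions $\Psi(z)=f(z)-1$ and $\Psi(z)=g(z)-tz$ satisfies
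\[
|\bbE\Psi(Z)\overline{\Psi(Z')}|\lp
\begin{cases}|\varrho|^2+1/\mu&\text{if }|\varrho|\le1/L,\\ \E^{t^2}&\text{in all cases.}\end{cases}
\]
\end{lemma}

\begin{proof}
Put $u_\theta(z)=\re(\E^{-\I\theta}z)$ and $f_0(u)=\sqrt{1+t^2}\,\exp(2tu-t^2-t^2(u-t)^2)$. Define
\[
f(z)=\frac1{2\pi}\int_0^{2\pi}f_0(u_\theta(z))\D\theta,\qquad
g(z)=\frac1{2\pi}\int_0^{2\pi}\E^{\I\theta}f_0(u_\theta(z))\D\theta .
\]
If $u\sim N(0,1/2)$, then $\bbE f_0(u)=1$ and $\bbE uf_0(u)=t$. Together with rotational symmetry, this shows that $\Psi$ is orthogonal to $1$, $z$ and $\bar z$ under the standard complex Gaussian measure.

We have the identities
\[
\E^{-t^2x^2}=\frac1{t\sqrt\pi}\int_{\mathbb R}\E^{2\I yx-y^2/t^2}\D y,\qquad
u=\frac1{4\pi\I}\oint_{|\zeta|=1}\frac{\E^{2\zeta u}}{\zeta^2}\D\zeta,\qquad
z=\frac1\pi\int_0^{2\pi}\E^{\I\theta}u_\theta(z)\D\theta .
\]
They give a complex measure $\nu$, supported where $|\re\zeta|\le t$, such that
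\[
\Psi(z)=\int\E^{2\zeta u_\theta(z)}\D\nu(\zeta,\theta),\qquad
\int(t+|\zeta|)^4\E^{(\re\zeta)^2}\D|\nu|\lp1 .
\]
The function $\overline\Psi$ has a representation of the same kind. In terms of $\nu$, the orthogonality relations are
\begin{equation}\label{orth}
\int\E^{\zeta^2}\D\nu=\int\zeta\E^{\zeta^2\pm\I\theta}\D\nu=0 .
\end{equation}

Suppose that $|\varrho|\le1/L$. We make a Lindeberg comparison. Write
\[
\Lambda=2\zeta u_\theta(Z)+2\zeta'u_{\theta'}(Z')=\sum_i\Lambda_i,
\]
where $\Lambda_i$ depends only on $s_i$. Put
\[
B=t+|\zeta|+|\zeta'|,\qquad H=\E^{(\re\zeta)^2+(\re\zeta')^2},\qquad\beta=\re(\E^{\I(\theta'-\theta)}\varrho).
\]
Then $\frac12\bbE\Lambda^2=\zeta^2+\zeta'^2+2\zeta\zeta'\beta$. The $\Lambda_i$ are symmetric and satisfy $|\re\Lambda_i|\le1$. Taylor's theorem therefore gives
\[
|\bbE\E^{\Lambda_i}-\E^{\bbE\Lambda_i^2/2}|\lesssim\bbE|\Lambda_i|^4,
\]
and shows that both terms on the left have modulus at most $\exp(\frac12\bbE(\re\Lambda_i)^2+C\bbE(\re\Lambda_i)^4)$. The product of these last bounds over $i$ is $O(H)$. Also $\sum_i\bbE|\Lambda_i|^4\lp B^4/\mu$. Replacing the factors one at a time, we obtain
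\[
\big|\bbE\E^\Lambda-\E^{\zeta^2+\zeta'^2+2\zeta\zeta'\beta}\big|\lp B^4H/\mu .
\]
For $0\le x\le1$ we have $|\E^{\zeta^2+\zeta'^2+2x\zeta\zeta'\beta}|\le\E^2H$. Expanding in $x$ gives
\[
\big|\bbE\E^\Lambda-\E^{\zeta^2+\zeta'^2}(1+2\zeta\zeta'\beta)\big|\lp B^4H(|\varrho|^2+1/\mu).
\]
Now integrate against the measures representing $\Psi$ and $\overline\Psi$. The main term vanishes by \eqref{orth}, and this proves the first bound.

For the second, note that $f\lesssim t\E^{t^2}$. The product estimate above, with $\zeta=t$ and $\zeta'=0$, gives $\bbE f(Z)\lesssim t$. Hence $\bbE|\Psi(Z)|^2\lp\E^{t^2}$, and the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{proposition}\label{nec}
If $\bbP(\cA)\gtrsim1$, then $\Gamma\le1+o(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the averaged certificate.} Put $P=\bbP(\cA)$. Let $w$ be the certificate of least norm on $\cA$, and let $w=0$ off $\cA$. With $v=U^*w$, define
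\[
V_{ai}=\frac{\bbE[v_a\overline{s_i}]}{P\rho_i},\qquad Y=UV .
\]
Columns with $\rho_i=0$ are set to zero. Since $\cA$ is decreasing in $S$,
\[
|V_{ai}|\le V_{ii}=\bbP(\cA\mid i\in S)/P\le1 .
\]
Bessel's inequality for the orthogonal variables $\mathbf 1_S(i)-\rho_i$ gives $\sum_i\rho_i|V_{ii}-1|^2\le1/P$. Since $w$ is supported on $\Omega$, Bessel's inequality for the variables $\mathbf 1_\Omega(\omega)s_i$, with $\omega$ fixed, gives $\cE_Y(\omega)\le P^{-2}q_\omega\bbE|w(\omega)|^2$. Furthermore, $w=Uv$ and $\|v\|_\infty\le1$, so \eqref{sums} gives
\begin{equation}\label{wnorm}
\sum_{\omega\in W_j}|w(\omega)|^2\lesssim N_j .
\end{equation}
Thus \eqref{energy} holds. Let $Y'$ be given by Lemma \ref{localize} with $b=1$. By Lemma \ref{approx}, it suffices to prove that $L_l\sigma_l^2(Y')\le1+o(1)$ for every level $l$ that is not remote.

Fix such a level, and write $N,\mu,p$ for $N_l,\mu_l,p_l$. Put $T=T_{l+R}-T_{l-R}$ and $\sigma=\sigma_l(TY')$. By \eqref{far}, $\sigma\lesssim1$ and $\sigma_l^2(Y')\le\sigma^2+O(L^{-3})$. We may therefore assume that $\sigma^2\ge1/(2L)$.

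Let $\xi_\omega=\mathbf 1_\Omega(\omega)/q_\omega-1$ and $X=U^*\xi TY'$. Let $U_l$ consist of the columns of $U$ in $B_l$. Let $Q$ be the coordinate projection onto those elements of $\Omega$ that lie in the bands $|j-l|\le R+1$. Put
\[
z=(Xs)^{(l)},\qquad\tilde v=U_l^*Tw=U_l^*QTw .
\]
Lemma \ref{filter} gives $\|\tilde v\|_\infty\le(1+o(1))\mathbf 1_{\cA}$, and \eqref{wnorm} gives $\|Tw\|_2^2\lp N$. We now estimate $\bbE\ip z{\tilde v}$ in two ways.

\emph{Step 2: a lower bound.} With $\Pi=U_lU_l^*$, we have $\ip z{\tilde v}=\ip{\Pi\xi TY's}{QTw}$. The diagonal of $\Pi$ is $Nh_l$, and $\xi w=(q^{-1}-1)w$. By the definition of $Y$ and \eqref{contract}, the diagonal of $\Pi$ contributes
\[
PN\sum_\omega h_l(\omega)T(\omega)^2(q_\omega^{-1}-1)\sum_i\rho_iY'_{\omega i}\overline{Y_{\omega i}}\ \ge\ (1-\delta_n)PN\sigma^2
\]
to the expectation. For the off-diagonal part $\Pi_0$, independence and the identity $\Pi^2=\Pi$ give
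\[
\bbE\|Q\Pi_0\xi TY's\|_2^2\lp p\sum_{\omega'}\Pi_{\omega'\omega'}\frac{\cE_{TY'}(\omega')}{q_{\omega'}}=pN\sigma^2\le\delta_nN .
\]
Therefore
\begin{equation}\label{lower}
\re\bbE\ip z{\tilde v}\ge PN\sigma^2-\delta_nN .
\end{equation}

\emph{Step 3: an upper bound.} Fix $\epsilon'\in(0,1)$ and put $t^2=(1-\epsilon')L_l$. By \eqref{near}, $p\E^{t^2}\le\delta_n$.

Let $G=U_l^*QU_l$. Its mean has norm $\lp p$. By Bernstein's inequality, with overwhelming probability every entry of $G-\bbE G$ is $\lp p/\sqrt\mu$ in modulus. On that event,
\begin{equation}\label{G}
\max_{a,b}|G_{ab}|\lp p,\qquad\sum_{a,b}|G_{ab}|\lp N^{3/2}p+N^2p/\sqrt\mu\lesssim N\sqrt\mu .
\end{equation}
Call $\Omega$ \emph{good} if \eqref{G} holds together with the conclusions of Lemma \ref{cov} for $TY'$ and $\theta=1$. Since $\bbE\|z\|_2^2\le N\sigma^2$, the remaining sets $\Omega$ contribute at most $\delta_nN$ to $\bbE|\ip z{\tilde v}|$.

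Condition on a good $\Omega$, and put $Z_a=z_a/\sqrt{\Sigma_{aa}}$ for $a\in B_l$. The correlation of $Z_a$ and $Z_b$ has modulus $\lp|\Sigma''_{ab}|+\mu^{-1/2}$. If it exceeds $1/L$, then $1\lp|\Sigma''_{ab}|$. In either case Lemma \ref{test} gives
\[
\big|\bbE[\Psi(Z_a)\overline{\Psi(Z_b)}\mid\Omega]\big|\lp\E^{t^2}|\Sigma''_{ab}|^2+1/\mu .
\]
Let $\bbE'$ denote expectation restricted to good $\Omega$, and apply $g$ entrywise. Using $\bbE\|\Sigma''\|_F^2\lp N$ and \eqref{G}, we find that
\begin{align*}
\bbE'\Big|\sum_a(f(Z_a)-1)\Big|^2&\lp\E^{t^2}N+N^2/\mu\le\delta_nN^2,\\
\bbE'\|QU_l(g(Z)-tZ)\|_2^2&\lp p\E^{t^2}N+N/\sqrt\mu\le\delta_nN .
\end{align*}
On the other hand,
\[
t|\ip Z{\tilde v}|\le\|\tilde v\|_\infty\sum_af(Z_a)+\|Tw\|_2\,\|QU_l(g(Z)-tZ)\|_2 .
\]
Hence $t\,\bbE'|\ip Z{\tilde v}|\le(1+o(1))PN$. Since $|\sqrt{\Sigma_{aa}}-\sigma|\le\delta_n$ for good $\Omega$, we conclude that
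\[
\bbE|\ip z{\tilde v}|\le(1+o(1))PN\sigma/t+\delta_nN .
\]
Comparison with \eqref{lower} gives $t\sigma\le1+o(1)$. As $\epsilon'$ is arbitrary, $L_l\sigma^2\le1+o(1)$.
\end{proof}

\subsection{Sufficiency}\label{s:suff}

We build the certificate from independent batches of samples, as in the golfing scheme of Gross \cite{Gross}; see also \cite{CP}. The device of clipping a candidate and passing the excess to a fresh batch also appears in \cite{Chen}. To keep the sharp constant, we give almost all the samples to the first batch and finish with only two more.

Fix a small $\kappa>0$. Let $\Omega^{(1)},\Omega^{(2)},\Omega^{(3)}$ be independent random sets that contain the coarse bands and elsewhere have densities $(1-2\kappa)q$, $\kappa q$ and $\kappa q$. They can be coupled so that their union lies in $\Omega$. For $t=1,2,3$ put
\[
\xi^{(t)}_\omega=\frac{\mathbf 1_{\Omega^{(t)}}(\omega)}{\bbP(\omega\in\Omega^{(t)})}-1,\qquad\Delta_t=U^*\xi^{(t)}U .
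\]
For every $z$, the vector $U(I+\Delta_t)z$ is supported on $\Omega$. On $W_j$, both $|\xi^{(t)}_\omega|$ and its second moment are $O(1/p_j)$. With overwhelming probability $|S\cap B_l|\lesssim k_l+L\lesssim\mu_l/L$ for all $l$, and then \eqref{decay} gives
\begin{equation}\label{rows}
\sum_{i\in S}|U_{\omega i}|^2\lesssim p_j/L,\qquad\omega\in W_j .
\end{equation}

We first show that even a small batch is well conditioned on $S$. The decoupling step follows Bourgain and Tzafriri \cite{BT} and Tropp \cite{Tropp08}.

\begin{lemma}\label{cond}
With probability $1-o(1)$, every column of $P_S\Delta_2$ has squared norm $O(1/L)$, and $\|P_S\Delta_2P_S^*\|\le1/2$.
\end{lemma}

\begin{proof}
Write $\xi$ and $\Delta$ for $\xi^{(2)}$ and $\Delta_2$. Given $S$ satisfying \eqref{rows}, each column of $P_S\Delta$ is a sum over $\omega$ of independent centred vectors. Their second moments sum to $O(1/L)$. Talagrand's inequality applies with $\nu,b^2\lesssim\max_j\mu_j^{-1}\le n^{-\gamma}$. This proves the first claim, with overwhelming probability.

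Next we show that, with overwhelming probability,
\begin{equation}\label{mixed}
\|\rho^{1/2}\Delta P_S^*\|\le\big\||\xi|^{1/2}U\rho^{1/2}\big\|\,\big\||\xi|^{1/2}UP_S^*\big\|\lesssim L^{-1/4}.
\end{equation}
The second factor is $O(1)$, by \eqref{rows} and the matrix Chernoff inequality. Consider the $(j,l)$ block of the matrix in the first factor. By \eqref{blocks} and \eqref{load}, its squared norm is always
\[
\lesssim\|U_{jl}\|^2p_l/(p_jL)\lesssim2^{|j-l|/2}/L .
\]
By the matrix Chernoff inequality and \eqref{decay}, with overwhelming probability it is also
\[
\lesssim\|U_{jl}\|^2+Lk_l\max_{W_j}h_l/p_j\lesssim2^{-|j-l|/2}.
\]
Taking the smaller bound for each block and applying Schur's test gives \eqref{mixed}.

Now fix a set $J$ of indices, and put $S_1=S\cap J$ and $S_2=S\setminus J$. Condition on $\xi$ and $S_2$, and let $y_a$ be the rows of $\Delta P_{S_2}^*$. By the above, with overwhelming probability $\|y_a\|_2^2\lesssim1/L$ for all $a$, and $\|\sum_a\rho_ay_a^*y_a\|\lesssim L^{-1/2}$. The set $S_1$ is independent of these rows. For any fixed $t>0$ and large $n$, the matrix Chernoff inequality bounds the conditional probability that $\|\sum_{a\in S_1}y_a^*y_a\|\ge t$ by
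\[
n\big(CL^{-1/2}/t\big)^{tL/C}\le n^{-10}.
\]
Since $\|\Delta\|\lesssim n$, it follows that $\bbE\|P_{S_1}\Delta P_{S_2}^*\|=o(1)$, uniformly in $J$.

The off-diagonal part of $P_S\Delta P_S^*$ is four times the average of these blocks, extended by zero, over all $J$. So its expected norm is $o(1)$. The diagonal entries are $O(L^{-1/2})$ by the first claim.
\end{proof}

\begin{proposition}\label{suff}
If $\Gamma\le1-\epsilon$ and $\kappa$ is small enough, then with probability $1-o(1)$ there is a certificate $w$ such that $|(U^*w)_a|\le1-\kappa/2$ for all $a\notin S$.
\end{proposition}

\begin{proof}
Let $V_0$ attain \eqref{Gamma}, and put $V=(1-2\kappa)V_0+2\kappa I$. Then $\sqrt{L_l}\,\sigma_l(UV)\le\sqrt{1-\epsilon}+C\kappa$, with $C$ independent of $\kappa$. Apply Lemma \ref{localize} with $b=1-2\kappa$. For small $\kappa$, the resulting matrix $Y'=UV'$ satisfies
\begin{equation}\label{slack}
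L_l\sigma_l^2(Y')\le(1-2\kappa)^3/(1+\kappa),\qquad l=0,\ldots,r-1 .
\end{equation}
Fix $\tau\in(0,\kappa)$, to be chosen at the end. In every bound below that displays $\tau$, the implied constant may depend on $\kappa$ but not on $\tau$.

\emph{Step 1: an approximate certificate.} Put
\[
v^1=(I+\Delta_1)V's=V's+Xs,\qquad X=U^*\xi^{(1)}Y' .
\]
Condition on a set $\Omega^{(1)}$ for which the conclusions of Lemma \ref{cov} hold, with $\theta=1-2\kappa$. Apply Bernstein's inequality in $\lceil L\rceil$ equally spaced directions of the complex plane. For $a\in B_l$ and fixed $t>0$, this gives
\begin{equation}\label{tail}
\bbP(|(Xs)_a|>t)\lesssim L\exp\Big(-\frac{(1-o(1))t^2}{\theta^{-1}\sigma_l^2(Y')+\delta_n}\Big).
\end{equation}
The same bound holds if one term of the sum $(Xs)_a$ is omitted. For remote $l$, the right-hand side is $O(n^{-10})$. For other $l$, by \eqref{near} and \eqref{slack}, it is at most $\delta_n$ for every fixed $t$, at most $\delta_np_l$ for $t=1-2\kappa$, and $O(n^{-10})$ for $t$ a large constant.

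To treat $V's$, let $K=Y'\rho Y'^*$. By \eqref{K} and \eqref{blocks},
\[
\sum_i\rho_i|V'_{ai}|^2=(U^*KU)_{aa}\le\sum_\omega h_l(\omega)\sum_{\omega'}|K_{\omega\omega'}|\lp\min\{p_l,\delta_n\}.
\]
Put $I_a=\{i:|V'_{ai}|>L^{-2}\}$ and $\nu_a=\sum_{i\in I_a}\rho_i$. Then $\nu_a\lp\min\{p_l,\delta_n\}$. By Bernstein's inequality, with overwhelming probability,
\[
\Big|\sum_{i\notin I_a}V'_{ai}s_i\Big|\lesssim1/L,\qquad|S\cap I_a|\lesssim L,\qquad\text{and hence}\quad|v^1_a|\lesssim L .
\]

If $a\in S$ lies in an active level, call it \emph{bad} when $|v^1_a-s_a|>\tau$. Call any other index bad when $|v^1_a|>1-\kappa$. Note that $a\in I_a$ whenever $a$ lies in an active level. Up to an event of probability $O(n^{-10})$, an index $a$ can be bad only in the following ways.
\begin{itemize}
\item The set $S\cap I_a$ is empty and $|(Xs)_a|>1-2\kappa$. This has probability at most $\delta_np_l$.
\item We have $S\cap I_a=\{i\}$ and $|(Xs)_a-X_{ai}s_i|>\tau/2$. The latter event is independent of $s_i$, so this has probability at most $\nu_a\delta_n$.
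\item We have $|S\cap I_a|\ge2$. This has probability at most $\nu_a^2$.
\end{itemize}
So $a$ is bad with probability at most $\delta_np_l$. By Markov's inequality, with probability $1-o(1)$ every level $l$ contains at most $\delta_n\mu_l$ bad indices.

Let $v^0$ equal $s$ on $S$. Off $S$, let it be the entrywise projection of $v^1$ onto the disc of radius $1-\kappa$. Inactive levels contain $O(\mu_l/L^2)$ elements of $S$. So with probability $1-o(1)$, the residual $z=v^0-v^1$ satisfies
\begin{equation}\label{small}
\|z^{(l)}\|_1\lesssim\tau\mu_l/L,\qquad\|z^{(l)}\|_2^2\lesssim\tau^2\mu_l/L,\qquad l=0,\ldots,r-1 .
\end{equation}

\emph{Step 2: flattening the residual.} Suppose that $z$ is a fixed vector satisfying \eqref{small}. Suppose also that $\varphi$ is a fixed vector such that, for some $j_0$, $|\varphi(\omega)|^2\lesssim2^{-|j-j_0|/2}/N_j$ on each band $W_j$. We claim that, with overwhelming probability,
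\begin{equation}\label{golf}
\Big|\sum_\omega\xi^{(t)}_\omega\varphi(\omega)(Uz)(\omega)\Big|\lesssim\tau,\qquad t=2,3 .
\end{equation}
Indeed, \eqref{sums} gives $|Uz|\lesssim\tau\mu_j/(L\sqrt{N_j})$ on $W_j$, and $\sum_{W_j}|Uz|^2\lesssim\tau^2\mu_j/L$. So the terms are $O(\tau/L)$, the variance is $O(\tau^2/L)$, and Bernstein's inequality applies. By \eqref{decay}, the conjugate of any column of $U$ may serve as $\varphi$. Hence $z'=\Delta_2z$ satisfies $\|z'\|_\infty\lesssim\tau$.

We must now cancel $z'$ on $S$. We use a centred version of the indicator of $S$, because this makes the correction flat in frequency. Let $\Theta$ be the diagonal matrix with entries
\[
\Theta_a=\frac{\mathbf 1_S(a)-\rho_a}{1-\rho_a}\quad\text{if }\rho_a\le1/2,\qquad\Theta_a=1\quad\text{otherwise}.
\]
Then $\Theta_a=1$ on $S$, $|\Theta_a|\le1$ everywhere, and $\sum_{B_l}|\Theta_a|\lesssim\mu_l/L$. In particular, $\Theta z'$ satisfies \eqref{small}.

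Put $M=U\Theta U^*$. With overwhelming probability, level $l$ contributes $O(\sqrt{\mu_lh_l(\omega)h_l(\omega')})$ to $M_{\omega\omega'}$. If $k_l\le N_l/2$, this follows from Bernstein's inequality. Otherwise \eqref{sparse} gives $N_l\lesssim n^{\gamma/2}\le\sqrt{\mu_l}$, and the bound is trivial. Summing over $l$ and using \eqref{decay}, we get
\[
|M_{\omega\omega'}|^2\lesssim p_j2^{-|j-j'|/2}/N_{j'},\qquad\omega\in W_j,\ \omega'\in W_{j'} .
\]
Both $M$ and $z$ are independent of the second batch, and $U\Theta z'=M\xi^{(2)}Uz$. So \eqref{golf}, with $\varphi=M_{\omega,\cdot}/\sqrt{p_j}$, gives
\begin{equation}\label{flat}
|(U\Theta z')(\omega)|\lesssim\tau\sqrt{p_j},\qquad\omega\in W_j .
\end{equation}

\emph{Step 3: exact interpolation.} Put $z''=\Delta_3\Theta z'$. By \eqref{golf}, $\|z''\|_\infty\lesssim\tau$. Let $G=P_S(I+\Delta_2)P_S^*$. By Lemma \ref{cond}, $\|G^{-1}\|\le2$. Define
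\begin{align*}
v&=v^1+(I+\Delta_2)z-(I+\Delta_3)\Theta z'+(I+\Delta_2)P_S^*G^{-1}P_Sz''\\
&=v^0+(I-\Theta)z'-z''+(I+\Delta_2)P_S^*G^{-1}P_Sz'' .
\end{align*}
The first line shows that $w=Uv$ is supported on $\Omega$. The second shows that $v_S=s_S$.

For $a\notin S$, let $y_a$ be the $a$th column of $G^{-1}P_S\Delta_2$, so that $\|y_a\|_2^2\lesssim1/L$. The $a$th entry of the last term in $v$ is
\[
\ip{P_Sz''}{y_a}=\sum_\omega\xi^{(3)}_\omega\,(U\Theta z')(\omega)\,\overline{(UP_S^*y_a)(\omega)} .
\]
Condition on everything except the third batch. By \eqref{flat} and \eqref{rows}, the terms of this sum are $O(\tau/L)$. By \eqref{flat} and unitarity, its variance is $O(\tau^2\|y_a\|_2^2)=O(\tau^2/L)$. So with overwhelming probability the sum is $O(\tau)$ for every $a$.

Therefore $|v_a|\le1-\kappa+C\tau$ off $S$. It remains to choose $\tau$ small enough.
\end{proof}

\subsection{Final arguments}

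Suppose that $\Gamma\le1-\epsilon$. Then \eqref{load} holds. Let $v=U^*w$ be given by Proposition \ref{suff}, and put $u=\Phi^*(\hat x-x)$. We have $\|P_\Omega Uu\|_2\le2\eta$ and $\|w\|_2\le\sqrt n$, so $|\ip uv|\le2\sqrt n\,\eta$. By minimality,
\[
2\|c_{S^c}\|_1\ge\re\ip{u_S}{s_S}+\|u_{S^c}\|_1\ge\tfrac\kappa2\|u_{S^c}\|_1-2\sqrt n\,\eta .
\]
With $G$ as in the last proof, we also have
\[
Gu_S=P_S(I+\Delta_2)u-P_S\Delta_2P_{S^c}^*u_{S^c}.
\]
The first term on the right has norm at most $\|G\|^{1/2}\|(I+\Delta_2)^{1/2}u\|_2\lesssim\sqrt n\,\eta$. By Lemma \ref{cond}, the second has norm $O(\|u_{S^c}\|_1)$. This proves (i). The same argument applies to any subset of $S$, with the extra indices treated as part of $S^c$ in the bound.

Suppose that $\Gamma\ge1+\epsilon$. Multiplying all the $k_l$ by a factor less than one multiplies $\Gamma$ by that factor and cannot decrease $\bbP(\cA)$. So we may assume that $\Gamma=1+\epsilon$, and then \eqref{load} holds. By Proposition \ref{nec}, $\bbP(\cA)$ cannot be bounded away from zero along any subsequence. This proves (ii).

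It remains to treat the fixed-size model. Assume \eqref{load}, and fix a small $\epsilon'>0$. Suppose that we multiply $q$ by $1\pm\epsilon'$ outside the coarse bands, and replace each $k_l$ by $(1\pm\epsilon')k_l+O(\mu_l/L^2)$, capping all probabilities at one. Provided \eqref{sparse} is preserved up to the value of $A$, this changes $\Gamma$ by $O(\epsilon')+o(1)$. To see this, apply Lemma \ref{localize} to a minimizer for either model, and then apply Lemma \ref{approx} in the other. The quantities $L_l\sigma_l^2(Y')$ are $o(1)$ on remote levels and change by a factor $1+O(\epsilon')$ on the rest.

For (i), take the density $(1-\epsilon')q$ outside the coarse bands, and the sparsities $\min\{N_l,(1+\epsilon')k_l+n^{\gamma/2}\}$. By Bernstein's inequality, the two models can be coupled so that, with probability $1-o(1)$, the new sample set lies inside the fixed-size one and the new support contains the fixed-size one, with the same phases.

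To check that the error bound passes to the smaller support $S_0\subseteq S$, note that minimality gives
\[
2\|c_{S_0^c}\|_1\ge\re\ip{u_{S_0}}{s_{S_0}}+\|u_{S_0^c}\|_1\ge\re\ip{u_S}{s_S}+\|u_{S^c}\|_1 .
\]
The rest of the argument above is unchanged.

For (ii), first scale the $k_l$ so that $\Gamma=1+\epsilon$. Then take the density $\min\{1,(1+\epsilon')q\}$, with sparsities $(1-\epsilon')k_l$ on active levels and zero elsewhere. Both inclusions are now reversed, and the result follows from the monotonicity of $\cA$. Theorem \ref{main} is proved. \qed

\section{Proofs of Corollaries \ref{optimal} and \ref{dyadic}}

\begin{proof}[Proof of Corollary \ref{optimal}]
Observe first that, under \eqref{load}, an active level $l'$ has $\mu_{l'}/L^2\le k_{l'}\lesssim\mu_{l'}$. Hence
\begin{equation}\label{logs}
L_lk_{l'}=(1+o(1))d_{l'}\quad\text{whenever $l'$ is active and $|l-l'|\lesssim R$}.
\end{equation}

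For (i) we may assume that $\Gamma\le2$, so that \eqref{load} holds. Sum Lemma \ref{share}, with $u=R$, over the active levels. By \eqref{logs}, these levels contribute at most $(\Gamma+o(1))m$ to $m_*$. An inactive level has $d_l\le k_lL+1\lesssim\mu_l/L$, and $\sum_l\mu_l\lesssim m$ by (b). Thus $m_*\le(\Gamma+o(1))m$. So $\Gamma\ge1+\epsilon/2$ for large $n$, and Theorem \ref{main}(ii) applies.

For (ii), put $D_j=\sum_l2^{-|j-l|/4}d_l$. By the first bound in \eqref{blocks}, the density \eqref{qstar} satisfies
\[
q_\omega\asymp\min\{1,(D_j+n^\gamma)/N_j\},\qquad\omega\in W_j,
\]
and it equals one on the coarse bands. It is therefore regular. By \eqref{sparse}, $m_*\gtrsim k\ge n^{2\gamma}$. Since $\sum_{t\in\mathbb Z}2^{-|t|/4}<12$, the bound on $m$ follows.

On active levels $k_lL\lesssim d_l\lesssim m_l$, so \eqref{load} holds. Take $V=I$ in \eqref{Gamma}, and let $l$ be a level that is not coarse. By \eqref{contrib}, up to an error $o(1)$ in $L_l\sigma_l^2(U)$, we may keep only the active levels $l'$ and the bands $j$ that lie within $R$ of $l$. If any such terms remain, then $q_\omega<1$ on these bands by \eqref{near}. So \eqref{logs} gives
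\[
L_l\sigma_l^2(U)\le o(1)+(1+o(1))\sum_{\omega:\,q_\omega<1}h_l(\omega)\frac{\sum_{l'}d_{l'}h_{l'}(\omega)}{q_\omega}\le\frac1{1+\epsilon}+o(1).
\]
Theorem \ref{main}(i) now applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dyadic}]
Put $t_*=\max_lt_l$. On active levels $k_l\asymp t_l\mu_l/L$, so \eqref{load} holds. On inactive levels $t_l=o(1)$. Let $\lambda\le R$ be an integer tending to infinity slowly enough that, over any $3\lambda$ consecutive indices near an active level, $t_l$ changes by $o(1)$ and $m_l$ changes by a factor $1+o(1)$. Since $t_r=0$, we may also require that $t_l=o(1)$ for $l>r-\lambda$.

For the lower bound we may assume that $t_*\gtrsim1$. The $\lambda$ consecutive levels ending at a maximizer of $t_l$ are then active. Sum Lemma \ref{share} over them, with $u=\lfloor\sqrt\lambda\rfloor$. This gives $(1-o(1))\lambda t_*\le\Gamma(\lambda+2u+2)$, and so $\Gamma\ge t_*-o(1)$.

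For the upper bound, define
\[
b(\omega)=\Big(N_j\sum_{l}h_l(\omega)\Big)^{-1}\quad(\omega\in W_j),\qquad Q_l=\sum_\omega h_l(\omega)b(\omega).
\]
By \eqref{blocks}, $b\asymp1$. Put $g_t(x)=2^t\sin^4(\pi x/2^{t+1})$. By \eqref{Haar}, when $\min\{l,r-l\}\to\infty$ with $t=l-j$ fixed, the contribution of $W_j$ to $Q_l$ tends to
\[
2\int_{1/2}^1\frac{g_t(x)}{\sum_{t'\in\mathbb Z}g_{t'}(x)}\D x .
\]
This contribution is always $O(2^{-|t|})$, and the limits sum to one over $t\in\mathbb Z$. Hence $Q_l\to1$ as $\min\{l,r-l\}\to\infty$.

Let $V$ agree with $U^*bU$ in the columns of the active levels $l'\le r-\lambda$, and vanish in the others. The matrix $U^*bU$ is positive definite, with diagonal entries $Q_l$ on $B_l$ for $l\ge1$. So for a retained column $i\in B_{l'}$ we have $V_{ii}=1+o(1)$. For $a\in B_l$ we have $|V_{ai}|\le\sqrt{Q_lQ_{l'}}=1+o(1)$ if $|l-l'|\le\lambda/2$, while \eqref{decay} gives $|V_{ai}|\lesssim2^{-|l-l'|/4}=o(1)$ otherwise. Thus Lemma \ref{approx} applies to $V$.

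By \eqref{contrib}, up to an error $o(1)$ in $L_l\sigma_l^2(UV)$, we may keep only the bands $j$ and the retained levels $l'$ that lie within $\lambda/4$ of $l$. For these terms, $L_lk_{l'}/q_\omega\le(1+o(1))t_*N_j$. If there are any, their sum is at most
\[
(1+o(1))\,t_*\sum_j\sum_{\omega\in W_j}h_l(\omega)b(\omega)^2N_j\sum_{l'}h_{l'}(\omega)=(1+o(1))\,t_*Q_l=t_*+o(1).
\]
Hence $\Gamma\le t_*+o(1)$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{ABB} B.~Adcock, C.~Boyer and S.~Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. \emph{Inf. Inference}, 10, 2021. arXiv:1806.03789.

\bibitem{ABK} B.~Adcock, S.~Brugiapaglia and M.~King-Roskamp. Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing. \emph{Found. Comput. Math.}, 22, 2022. arXiv:1905.10028.

\bibitem{AHPR} B.~Adcock, A.~C.~Hansen, C.~Poon and B.~Roman. Breaking the coherence barrier: a new theory for compressed sensing. \emph{Forum Math. Sigma}, 5:e4, 2017.

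\bibitem{AHRnote} B.~Adcock, A.~C.~Hansen and B.~Roman. A note on compressed sensing of structured sparse wavelet coefficients from subsampled Fourier measurements. arXiv:1403.6541, 2014.

\bibitem{AHRquest} B.~Adcock, A.~C.~Hansen and B.~Roman. The quest for optimal sampling: computationally efficient, structure-exploiting measurements for compressed sensing. In \emph{Compressed Sensing and its Applications}, pages 143--167. Springer, 2015.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B.~McCoy and J.~A.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3:224--294, 2014.

\bibitem{BT} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57:137--224, 1987.

\bibitem{CP} E.~J.~Cand\`es and Y.~Plan. A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57:7235--7254, 2011.

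\bibitem{CR} E.~J.~Cand\`es and J.~Romberg. Sparsity and incoherence in compressive sampling. \emph{Inverse Problems}, 23:969--985, 2007.

\bibitem{Chen} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong and W.~Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557, 2026.

\bibitem{DT} D.~L.~Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22:1--53, 2009.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57:1548--1566, 2011.

\bibitem{KR} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33:1060--1077, 2005.

\bibitem{KW} F.~Krahmer and R.~Ward. Stable and robust sampling strategies for compressive imaging. \emph{IEEE Trans. Image Process.}, 23:612--622, 2014.

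\bibitem{LA} C.~Li and B.~Adcock. Compressed sensing with local structure: uniform recovery guarantees for the sparsity in levels class. \emph{Appl. Comput. Harmon. Anal.}, 46, 2019. arXiv:1601.01988.

\bibitem{Millard} C.~Millard, A.~T.~Hess, B.~Mailh\'e and J.~Tanner. Approximate message passing with a colored aliasing model for variable density Fourier sampled images. \emph{IEEE Open J. Signal Process.}, 1, 2020.

\bibitem{Ruetz} S.~Ruetz. Adapted variable density subsampling for compressed sensing. arXiv:2206.13796, 2022.

\bibitem{Tropp08} J.~A.~Tropp. On the conditioning of random subdictionaries. \emph{Appl. Comput. Harmon. Anal.}, 25:1--24, 2008.

\bibitem{Tropp12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Proj} A projection criterion for Gaussian phase transitions in basis pursuit. Preprint, arXiv:2612.44452.

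\end{thebibliography}

\end{document}
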